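\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\rem}{\mathrm{Rem}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ecrit}{\epsilon_{\mathrm{crit}}}
\newcommand{\cmp}{\mathsf{Compare}}
\newcommand{\trap}{\ensuremath{\mathsf{TraP\text{-}UCB}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{Clip}
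\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cov}{Cov}
\allowdisplaybreaks

\title{A Cube-Root Price for Privacy:\\ Second-Order Optimal Regret of Differentially Private Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the second term in the problem-dependent regret of anytime bandit policies with $\epsilon$-global Differential Privacy (DP). Earlier work identified the leading term $c_\epsilon(\nu)\log T$ for Bernoulli rewards. For every one-parameter exponential family, we prove that \emph{the optimal regret in the high-privacy regime is $c_\epsilon(\nu)\log T+\Theta((\log T)^{1/3})$}. The upper bound holds at every horizon. The lower bound holds on average over $\log T$, for every uniformly consistent policy and every environment in this regime. For Gaussian, Poisson and exponential rewards, every finite $\epsilon$ is in the high-privacy regime. The second term is thus positive and polynomial in $\log T$, whereas without privacy it is of order $-\log\log T$. In the low-privacy regime, the same algorithm has remainder $O((\log\log T)^4)$. The proofs rest on a mutual-information strengthening of the private change of measure, and on a mechanism that compares a running sum with any number of thresholds at no composition cost.
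\end{abstract}

\section{Introduction}
In a stochastic bandit, a learner repeatedly pulls one of $K$ arms and sees a reward from that arm only. Its \emph{regret} after $T$ rounds is the expected reward lost relative to the best arm. When each reward belongs to an individual, later decisions can expose it. \emph{Global DP} prevents this by requiring that no single reward changes the probability of an action sequence by more than a factor $e^\epsilon$.

\begin{example}
An adaptive clinical trial has no fixed end date, and its allocations are published as they are made. To be efficient whenever it ends, it must return to an inferior treatment just when the evidence against that treatment becomes insufficient. The dates of these returns trace the path of the evidence, which is computed from the patients' outcomes.
\end{example}

\citet{AB22} proved that the regret of a consistent private policy is asymptotically at least $\sum_a\Delta_a\log T/\min\{\KL_a,6\epsilon\TV_a\}$. Here $\KL_a$ and $\TV_a$ measure how far arm $a$ is from being optimal. They matched this bound up to multiplicative constants for Bernoulli rewards (their Theorems 3 and 8). \citet{A25} then found the exact Bernoulli constant $c_\epsilon(\nu)$, and algorithms within any factor $\alpha>1$ of it. The tension in the example is invisible at this precision, which raises two questions.
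\begin{enumerate}
\item \emph{Does privacy force an anytime policy to pay more than $c_\epsilon(\nu)\log T$?}
\item \emph{Can one algorithm attain both the exact constant and the optimal order of the remainder?}
\end{enumerate}

\noindent\textbf{Our Contributions.} We answer both questions positively for one-parameter exponential families.

1. \emph{Hardness beyond the Leading Term.} In the high-privacy regime, every uniformly consistent anytime policy pays an additional $\Omega((\log T)^{1/3})$ on average over $\log T$ (Theorem~\ref{thm:lower}).

2. \emph{Algorithm Design.} The anytime policy \trap{} has regret at most $c_\epsilon(\nu)\log T+O((\log T)^{1/3})$ in every environment. Without being told the regime, it reduces the remainder to $O((\log\log T)^4)$ when privacy is low (Theorem~\ref{thm:upper}).

3. \emph{Technical Tools.} We show that the information a private output carries about its input, given a coupled sample, is subtracted from its power to distinguish environments (Lemma~\ref{lem:info}). We also give a comparison mechanism whose privacy losses telescope (Lemma~\ref{lem:compare}), and use it to track a log-likelihood ratio over $n$ steps with expected shortfall $O(n^{1/3})$ (Lemma~\ref{lem:track}).

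\medskip\noindent\textbf{Related Works: Lower Bounds.} \citet{SS18} showed that privacy costs $\Omega(K\log T/\epsilon)$. The sharp Bernoulli bound of \citet{A25} changes measure through an intermediate environment. For testing two arbitrary distributions, \citet{J26} identified the optimal private rate, its intermediate distribution and the associated clipped likelihood ratio, building on \citet{C19}. Our Lemma~\ref{lem:dual} restates their duality, and Lemma~\ref{lem:info} adds a mutual-information term to their Lemma 2.1.1. Without privacy, the second-order term is of order $-\log\log T$ \citep{GMS19,HT15}. We borrow from \citet{GMS19} the use of a uniform regret guarantee with alternatives that approach the optimal mean as $T$ grows. To our knowledge, no second-order lower bound was known under global DP.

\medskip\noindent\textbf{Related Works: Algorithms.} \citet{SS19}, \citet{AB22} and \citet{A25} refresh their statistics only between geometrically growing batches, and so lose a constant factor. The private e-process of \citet{J26} is also optimal up to a constant factor, although at one fixed sample size $n$ they lose only $O(\log n)$. We keep the per-arm doubling episodes of \citet{AB22} and the index principle of KL-UCB \citep{GC11}, but refresh the index after every pull. Our comparisons are related to the sparse vector technique \citep{DR14} and its refinement by \citet{KMS21}. In the low-privacy regime we also use the tree mechanism \citep{D10,CSS11}. Table~\ref{tab} compares the guarantees.

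\begin{table}[t]
\centering\small
\caption{Problem-dependent regret under $\epsilon$-global DP.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Rewards & Leading term & Remainder\\
\midrule
AdaP-KLUCB \citep{AB22} & Bernoulli & optimal up to a factor & ---\\
DP-KLUCB, DP-IMED \citep{A25} & Bernoulli & $\alpha\,c_\epsilon(\nu)\log T$, $\alpha>1$ & $o(\log T)$\\
\trap{}, any $\epsilon$ & exp.\ family & $c_\epsilon(\nu)\log T$ & $O((\log T)^{1/3})$\\
\trap{}, low privacy & exp.\ family & $c_\epsilon(\nu)\log T$ & $O((\log\log T)^4)$\\
Lower bound, high privacy (averaged) & exp.\ family & $c_\epsilon(\nu)\log T$ & $\Omega((\log T)^{1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background: Private Bandits and Clipped Likelihood Ratios}
\noindent\textbf{Stochastic Bandits with Global DP.} Let $P_\theta(dx)=e^{\theta x-\psi(\theta)}\xi(dx)$ be an exponential family, with $\theta$ in an open interval $\Theta$. The support $\X\subseteq\mathbb R$ of $\xi$ has at least two points, so the mean $\psi'(\theta)$ has a positive derivative. We write $\E_\theta$ for expectation under $P_\theta$.

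An environment is $\nu=(\theta_1,\dots,\theta_K)\in\Theta^K$, with not all $\theta_a$ equal. Put $\theta^*=\max_a\theta_a$ and $\Delta_a=\psi'(\theta^*)-\psi'(\theta_a)$, and let $\Delta_{\min}$ be the least positive gap. If $N_a(T)$ counts the pulls of arm $a$ up to round $T$, the regret is $\reg_T(\pi,\nu)=\sum_a\Delta_a\E[N_a(T)]$.

All policies in this paper are \emph{anytime}: a policy is one infinite sequence of kernels $(\pi_t)_{t\ge1}$, which does not depend on a horizon. Write $\pi(a^T\mid r^T)=\prod_{t\le T}\pi_t(a_t\mid a_1,r_1,\dots,a_{t-1},r_{t-1})$. A mechanism is $\epsilon$-DP if changing one input multiplies the probability of any event by at most $e^\epsilon$.

\begin{definition}[Global DP, as in \citealp{AB22}]
A policy is $\epsilon$-global DP if $\pi(a^T\mid r^T)\le e^\epsilon\pi(a^T\mid r'^T)$ for all $T$, all $a^T$, and all $r^T,r'^T\in\X^T$ that differ in one coordinate.
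\end{definition}

\begin{definition}[Uniform consistency]
A policy is uniformly consistent if, for every compact interval $\Theta_0\subset\Theta$, there are $C,p>0$ such that $\reg_T(\pi,\nu)\le C(\log T/\Delta_{\min})^p$ for all $T\ge2$ and all environments $\nu\in\Theta_0^K$.
\end{definition}

This is stronger than consistency, which asks for regret $o(T^p)$ for each $\nu$ and $p>0$. It is weaker than the condition $\E[N_a(T)]\le C\log T/\Delta_a^2$ under which \citet{GMS19} study the non-private second-order term. For Bernoulli rewards, AdaP-UCB satisfies it by Theorem 7 of \citet{AB22}.

\medskip\noindent\textbf{The Private Divergence.} Let $\osc\phi=\sup_\X\phi-\inf_\X\phi$ and $J(\phi;\theta,\omega)=\E_\theta\phi-\log\E_\omega e^\phi$. For $\theta<\omega$, the log-likelihood ratio $\lambda_{\theta,\omega}=\log(dP_\theta/dP_\omega)$ is affine and decreasing, with oscillation $(\omega-\theta)\diam\X$.

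\begin{lemma}[After \citealp{J26}]\label{lem:dual}
Let $\theta<\omega$ and $\lambda=\lambda_{\theta,\omega}$. There is $\kappa\in[-\epsilon,0]$ such that $\phi=\phi_{\theta,\omega}\triangleq\clip_{\kappa,\kappa+\epsilon}(\lambda)$ satisfies $\E_\omega e^\phi=1$, and $\phi=\lambda$ if $\osc\lambda\le\epsilon$. With $R=e^\phi P_\omega$,
\[
d_\epsilon(\theta,\omega)\triangleq\E_\theta\phi=\max_{\osc\phi'\le\epsilon}J(\phi';\theta,\omega)=\min_{R'}\big\{\epsilon\TV(P_\theta,R')+\KL(R'\|P_\omega)\big\}>0,
\]
and $R$ attains the minimum. Let $\varrho=(1-e^{\lambda-\phi})_+$. Then $v_\epsilon(\theta,\omega)\triangleq\E_R[\varrho(1-\varrho)]$ is positive if and only if $\osc\lambda>\epsilon$.
\end{lemma}

For a suboptimal arm, set $d_a=d_\epsilon(\theta_a,\theta^*)$ and $v_a=v_\epsilon(\theta_a,\theta^*)$. Define
\[
c_\epsilon(\nu)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{d_a},\qquad \rem_T(\pi,\nu)=\reg_T(\pi,\nu)-c_\epsilon(\nu)\log T,\qquad \ecrit(\nu)=(\theta^*-\min_a\theta_a)\diam\X .
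\]
The \emph{high-privacy regime} is $\epsilon<\ecrit(\nu)$, which holds exactly when some $v_a$ is positive. The \emph{low-privacy regime} is $\epsilon>\ecrit(\nu)$.

Unless stated otherwise, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the family, $K$, $\epsilon$, $\nu$ and the policy, but never on a horizon or an episode.

\section{A Second-Order Regret Lower Bound under $\epsilon$-global DP}
\begin{theorem}[Problem-dependent lower bound]\label{thm:lower}
Let $\pi$ be a uniformly consistent $\epsilon$-global DP policy, and let $\nu$ be any environment.
\begin{enumerate}
\item[(i)] For all $T\ge3$, $\rem_T(\pi,\nu)\ge-C\log\log T$.
\item[(ii)] For a universal constant $c_0>0$,
\[
\liminf_{L\to\infty}\frac1{L^{4/3}}\int_0^L\rem_{\lfloor e^s\rfloor}(\pi,\nu)\,ds\ \ge\ b_\epsilon(\nu)\triangleq c_0\sum_{a:\Delta_a>0}\frac{\Delta_a}{d_a}\left(\frac{\epsilon^2v_a}{d_a}\right)^{1/3}.
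\]
\end{enumerate}
In particular, in the high-privacy regime, $\limsup_{T\to\infty}\rem_T(\pi,\nu)/(\log T)^{1/3}\ge b_\epsilon(\nu)>0$.
\end{theorem}

\noindent\emph{Consequences of Theorem~\ref{thm:lower}.}

1. \emph{Comparison with earlier bounds.} Taking $R'=P_{\theta_a}$ or $R'=P_{\theta^*}$ in Lemma~\ref{lem:dual} gives $d_a\le\min\{\KL_a,\epsilon\TV_a\}$. So the leading term already dominates the bound of \citet{AB22}, and it needs only ordinary consistency (Remark~\ref{rem:cons}). For Bernoulli rewards it is the bound of \citet{A25}. Part (ii) shows that, under high privacy, the regret exceeds that bound by an unbounded amount.

2. \emph{Bernoulli rewards.} With means $\mu_a$ and best mean $\mu^*$, the threshold is $\ecrit(\nu)=\max_a\log\frac{\mu^*(1-\mu_a)}{\mu_a(1-\mu^*)}$.

3. \emph{Unbounded rewards.} For Gaussian rewards of known variance, Poisson rewards and exponential rewards, $\ecrit(\nu)=\infty$. The cube-root term is then present for every $\epsilon$ and every environment.

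\paragraph{Proof Technique.} We outline the argument here and prove it in Appendix~\ref{app:lower}. Let $F_k$ be the logarithm of the round in which a suboptimal arm is pulled for the $(k+1)$-th time. Let $Z_k$ be the clipped log-likelihood ratio of its first $k$ rewards. Uniform consistency forces $F_k\le Z_k$ up to lower-order terms. A remainder of order $g$ therefore requires $F_k$ to follow the random walk $Z_k$ within about $g$. As in the rate-distortion theory of the Wiener process \citep{B70}, following a walk this closely for $n$ steps reveals about $n/g^2$ nats. By Lemma~\ref{lem:info}, a private policy loses each of these nats from its evidence. Hence $g\gtrsim n/g^2$, where $n\asymp\log T$.

\section{A Second-Order Optimal Algorithm with $\epsilon$-global DP: \trap{}}
The optimal score $\phi$ can have oscillation $\epsilon$, so its running sum needs nearly the whole privacy budget. We must also report this sum after every pull while revealing little about its path.

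\medskip\noindent\textbf{Comparisons with a Hidden State.} Let $\sigma(x)=1/(1+e^{-x})$. Inputs $z_1,z_2,\dots$ lie in a public interval $[z_-,z_-+\rho]$, and $Z_k=z_1+\dots+z_k$. We keep a hidden state $s$, initially $0$, and add each input to it on arrival. The state is accessed only through the following operation.
\begin{quote}
$\cmp(y)$: draw $o\in\{-1,+1\}$ with probability $p=\sigma(o(s-y))$, set $s\leftarrow s-o\log p$, and publish $o$.
\end{quote}
Equivalently,
\begin{equation}\label{eq:update}
e^{s}\leftarrow e^s+e^y\quad\text{if }o=+1,\qquad\qquad e^{-s}\leftarrow e^{-s}+e^{-y}\quad\text{if }o=-1 .
\end{equation}
Thus the state always ends on the announced side of $y$.

\begin{lemma}\label{lem:compare}
Any finite number of comparisons, with thresholds chosen adaptively from public information, is $\rho$-DP in total. Let $s_k$ be the state at the end of step $k$, and let $\Pi_k$ be the product of the probabilities of all answers given so far. Then $|s_k-Z_k|\le\log(1/\Pi_k)$.
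\end{lemma}
\begin{proof}
Fix the thresholds and answers, and run the updates on two input sequences that differ in one entry. The runs agree before that entry. Just after it is added, we may label them so that $s'-s\in[0,\rho]$. The maps~\eqref{eq:update} are increasing, so $s'-s$ stays nonnegative. Each comparison decreases $s'-s$ by $o\log(p'/p)=|\log(p'/p)|$. Hence the sum of $|\log(p'/p)|$ over all comparisons is at most $\rho$. The last claim holds because each comparison moves the state by $\log(1/p)$.
\end{proof}

\noindent\textbf{Two Trackers.} A tracker reads $n=2^\ell$ inputs, with $\rho\le\epsilon$, and publishes a conservative estimate $Y_k$ of $Z_k$ after each one.

The \emph{window tracker} (Algorithm~\ref{alg:window}) keeps $s$ within $g\asymp n^{1/3}$ of a public centre $\bar s$. It subtracts the code length $B$ of its own answers, as in minimum description length estimation \citep{BC91}. With a fixed window, encoding the time of each exit would cost order $\log n$. The random margins $r$ reduce the average cost to a constant.

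\begin{algorithm}[h]
\caption{Window tracker with public drift $\gamma\in[z_-,z_-+\rho]$}\label{alg:window}
\begin{algorithmic}[1]
\State $g\gets n^{1/3}+4\epsilon+8$ and $s,\bar s,B\gets0$
\For{$k=1,\dots,n$}
\State $s\gets s+z_k$ and $\bar s\gets\bar s+\gamma$
\State Draw a fresh public $r\in[1,g/4]$ with $\PP(r\ge x)=x^{-2}$ for $1\le x\le g/4$
\State $w\gets g-r$ and $q\gets(r/g)^3$
\If{$\cmp(\bar s-w)=-1$} $\bar s\gets\bar s-w$ and $B\gets B-\log q$ \Comment{lower exit}
\ElsIf{$\cmp(\bar s+w)=+1$} $\bar s\gets\bar s+w$ and $B\gets B-\log q$ \Comment{upper exit}
\Else{} $B\gets B-\log(1-2q)$ \Comment{stay}
\EndIf
\State Publish $Y_k=\bar s-g-B$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{tree tracker} is used when there is budget to spare. Put $h=\ell+1$. Whenever a dyadic block of inputs is completed, it publishes the block's sum plus independent $\mathrm{Lap}(4h^2)$ noise. Adding at most $h$ of these values gives an estimate $\hat Z_k$ of $Z_k$. At step $k$ it calls $\cmp(y_k)$ with $y_k=\hat Z_k-18h^3$. It publishes $Y_k=\max\{y_k,kz_-\}-\log2$ if all answers so far are $+1$, and $Y_k=kz_--\log 2$ otherwise.

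\begin{lemma}[Tracking]\label{lem:track}
For every fixed input sequence and every $k$, both trackers satisfy $\E[e^{Y_k}]\le e^{Z_k}$. Let $\Gamma=\max_{k\le n}(Z_k-Y_k)_+$. With $C$ depending only on $\epsilon$:
\begin{enumerate}
\item[(a)] on i.i.d.\ inputs with mean $\gamma+\beta$, the window tracker has $\E\Gamma\le C(n^{1/3}+n\beta^2)$;
\item[(b)] on any inputs, the tree tracker has $\E\Gamma\le C(\ell+1)^3$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Episodes and Pilot Estimates.} Episode $\ell\ge0$ of an arm consists of its pulls numbered $n_\ell,\dots,2n_\ell-1$, where $n_\ell=2^\ell$. These pulls need not occur in consecutive rounds. Each episode has a score $\phi_{a,\ell}$, a fresh tracker, and a pilot budget $\eta$. The tracker receives $\phi_{a,\ell}(x)$ for each reward $x$, and its public interval is $[\inf\phi_{a,\ell},\sup\phi_{a,\ell}]$. When the episode ends, we publish the \emph{pilot}
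\[
\tilde m_{a,\ell}=\frac1{n_\ell}\sum_{x\text{ in the episode}}\sigma(x)+\mathrm{Lap}\Big(\frac1{\eta n_\ell}\Big).
\]
It estimates $m(\theta_a)$, where $m(\theta)=\E_\theta\sigma(X)$ has derivative $\cov_\theta(\sigma(X),X)>0$.

When episode $\ell\ge1$ of arm $a$ opens, we apply $m^{-1}$ to the latest pilots of $a$ and of the most pulled arm, and obtain $\tilde\theta$ and $\tilde\omega$ respectively. If both exist and $\tilde\theta<\tilde\omega$, let $\tilde\phi=\phi_{\tilde\theta,\tilde\omega}$. Otherwise, and also for $\ell=0$, let $\tilde\phi=0$. The episode is then configured as follows.
\begin{itemize}
\item If $\osc\tilde\phi\le\epsilon-\frac{\epsilon}{2(\ell+1)}$, use the tree tracker, with $\phi_{a,\ell}=\tilde\phi$ and $\eta=\frac\epsilon{4(\ell+1)}$.
\item Otherwise use the window tracker, with $\phi_{a,\ell}=(1-n_\ell^{-2/3})\tilde\phi$, $\eta=\epsilon n_\ell^{-2/3}$ and $\gamma=\E_{\tilde\theta}\phi_{a,\ell}$.
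\end{itemize}

\noindent\textbf{The Index.} Suppose $k_\ell$ of the first $k$ pulls of arm $a$ lie in episode $\ell$, and let $Y_{a,\ell,j}$ be the $j$-th output of that episode's tracker. The evidence against a parameter $\omega$ is
\[
S_{a,k}(\omega)=\sum_{\ell:k_\ell\ge1}\big(Y_{a,\ell,k_\ell}-k_\ell\log\E_\omega e^{\phi_{a,\ell}}\big).
\]
The scores are bounded and nonincreasing, so $S_{a,k}$ is continuous and nondecreasing in $\omega$. Let $f(t)=\log t+2\log\log t$. The index $U_a(t)$ is the supremum, with $\sup\emptyset=-\infty$, of all $\omega\in\Theta$ such that
\begin{align}
S_{a,k}(\omega)&\le f(t)+2\log k&&\text{for all }1\le k\le N_a(t-1),\label{eq:fine}\\
m(\omega)&\le\tilde m_{a,\ell}+n_\ell^{-1/3}\log^2t&&\text{for the last completed episode $\ell$ of arm $a$.}\label{eq:coarse}
\end{align}
\trap{} (Tracked Private UCB) pulls each arm once, and then pulls an arm of largest index in every round $t>K$. All ties are broken by a fixed order.

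\begin{theorem}[Privacy]\label{thm:privacy}
\trap{} is $\epsilon$-global DP.
\end{theorem}

\begin{theorem}[Regret]\label{thm:upper}
\trap{} is uniformly consistent. For every environment $\nu$ and all $T\ge3$,
\[
\reg_T(\trap,\nu)\le c_\epsilon(\nu)\log T+C(\log T)^{1/3}.
\]
In the low-privacy regime, the last term can be replaced by $C(\log\log T)^4$.
\end{theorem}

The proofs are in Appendices~\ref{app:privacy} and~\ref{app:upper}. Theorems~\ref{thm:lower}--\ref{thm:upper} together give the main result.

\begin{corollary}[Optimal second-order term]
With the infimum taken over uniformly consistent $\epsilon$-global DP anytime policies,
\[
\inf_\pi\ \limsup_{T\to\infty}\frac{\reg_T(\pi,\nu)-c_\epsilon(\nu)\log T}{(\log T)^{1/3}}\quad
\begin{cases}\in(0,\infty)&\text{if }\epsilon<\ecrit(\nu),\\=0&\text{if }\epsilon>\ecrit(\nu).\end{cases}
\]
\end{corollary}

\section{Conclusion and Future Works}
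When privacy forces the likelihood ratio to be clipped, an anytime policy pays a second-order term of order $(\log T)^{1/3}$. This term balances the error in tracking the evidence against the information that tracking reveals.

Several questions remain. Our constants in front of $(\log T)^{1/3}$ do not match, and the lower bound concerns an average over horizons, not each horizon. In the low-privacy regime the remainder lies between $-O(\log\log T)$ and $O((\log\log T)^4)$, and its order at $\epsilon=\ecrit(\nu)$ is open. We have not treated policies that know $T$, or nonparametric reward classes. The results are theoretical, and we make no claim about performance at practical horizons.

\appendix
\section{The Reward-Stack Model and the Private Divergence}\label{app:model}
We give each arm an i.i.d.\ stack of rewards, whose $i$-th entry is revealed at the arm's $i$-th pull. Fix an arm $a$ and an action sequence $a^T$. Given the stack of $a$, the probability of $a^T$ is $\pi(a^T\mid r^T)$ integrated over the rewards of the other arms. Each stack entry fills at most one coordinate of $r^T$. Hence, under an $\epsilon$-global DP policy, \emph{any function of the first $T$ actions is an $\epsilon$-DP mechanism of the stack of arm $a$.} This mechanism does not depend on $\theta_a$.

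\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Since $\E_\omega e^\lambda=1$, we have $\inf\lambda\le0\le\sup\lambda$. If $\osc\lambda\le\epsilon$, take $\kappa=\inf\lambda$. Otherwise, note that $\kappa\mapsto\E_\omega\exp(\clip_{\kappa,\kappa+\epsilon}(\lambda))$ is continuous, at most $1$ at $-\epsilon$, and at least $1$ at $0$. Take the least $\kappa\in[-\epsilon,0]$ where it equals $1$.

We have $dP_\theta/dR=e^{\lambda-\phi}$. So $\phi=\kappa+\epsilon$ where $P_\theta$ exceeds $R$, and $\phi=\kappa$ where $R$ exceeds $P_\theta$. Therefore
\[
J(\phi;\theta,\omega)=\E_\theta\phi=\E_R\phi+\epsilon\TV(P_\theta,R)=\KL(R\|P_\omega)+\epsilon\TV(P_\theta,R),
\]
which is positive because $P_\theta\ne P_\omega$. For any $R'$ and any $\phi'$ with $\osc\phi'\le\epsilon$, the Donsker--Varadhan inequality gives
\[
\E_\theta\phi'\le\E_{R'}\phi'+\epsilon\TV(P_\theta,R')\le\log\E_\omega e^{\phi'}+\KL(R'\|P_\omega)+\epsilon\TV(P_\theta,R').
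\]
Thus $\phi$ and $R$ are optimal.

If $\osc\lambda\le\epsilon$, then $\varrho=0$. If $\osc\lambda>\epsilon$, the continuous functions $\phi$ and $\lambda$ differ at a point of the support, so $R\neq P_\theta$. Then $\{\phi>\lambda\}$ has positive $R$-mass, and $0<\varrho<1$ on this set.
\end{proof}

\section{Distinguishing Environments while Revealing Information}
The next lemma holds for arbitrary distributions. We write $I$ for mutual information and $H$ for Shannon entropy.

\begin{lemma}[Change of measure with an information penalty]\label{lem:info}
Let $\M$ be an $\epsilon$-DP mechanism with $k$ inputs and finitely many outputs. Let $R$ and $Q$ be equivalent distributions with $\KL(R\|Q)<\infty$. Let $(X_i,X_i')_{i\le k}$ be i.i.d.\ pairs with $X'_i\sim R$. Given these pairs, let $O\sim\M(\cdot\mid X)$. For a real function $F$ of the output, put
\[
\Sigma=\sum_{i\le k}\Big(\epsilon\one\{X_i\ne X_i'\}+\log\frac{dR}{dQ}(X_i')\Big),\qquad A=\int\sum_oe^{F(o)}\M(o\mid x)\,Q^{\otimes k}(dx).
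\]
Then
\[
\E\,e^{F(O)-\Sigma}\le A\qquad\text{and}\qquad\E F(O)+I(X;O\mid X')\le\E\Sigma+\log A .
\]
\end{lemma}
\begin{proof}
Group privacy gives, for every output $o$,
\[
e^{F(o)-\Sigma}\M(o\mid X)\le G(o,X')\triangleq e^{F(o)}\M(o\mid X')\prod_{i\le k}\frac{dQ}{dR}(X_i'),
\]
and $\E\sum_oG(o,X')=A$. Summing over $o$ and taking expectations proves the first claim. For the second, let $\bar\M(o\mid X')=\PP(O=o\mid X')$. By the same bound and Jensen's inequality,
\[
\E[F(O)-\Sigma]+I(X;O\mid X')=\E\log\frac{e^{F(O)-\Sigma}\M(O\mid X)}{\bar\M(O\mid X')}\le\log\E\frac{G(O,X')}{\bar\M(O\mid X')}\le\log A.\qedhere
\]
\end{proof}

\section{Lower Bound on Regret: Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix a suboptimal arm $a$. Let $\phi,R,\varrho,d,v$ be given by Lemma~\ref{lem:dual} for the pair $(\theta_a,\theta^*)$. Let $L$ be large and put $M=\lceil L^2\rceil$.

\step{Step 1: Choosing the Alternative Environment.} Let $T_k\in\mathbb N\cup\{\infty\}$ be the round of the $(k+1)$-th pull of arm $a$. For $0\le k\le M$, set
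\[
F_k=\min\{L,\log T_k\},\qquad O_k=(F_0,\dots,F_k).
\]
The vector $O_k$ is a function of the first $\lfloor e^L\rfloor$ actions, and it depends on the stack of $a$ only through the first $k$ entries. By Appendix~\ref{app:model}, it is an $\epsilon$-DP mechanism of those entries.

Let $\nu'$ be $\nu$ with $\theta_a$ replaced by $\omega=\theta^*+1/M$. In $\nu'$, arm $a$ is the only optimal arm and all other gaps are at least $c/M$. Uniform consistency gives $\E_{\nu'}[t-N_a(t)]\le L^C$ for $1\le t\le e^L$. Since $t\one\{T_k>t\}\le k+t-N_a(t)$,
\begin{equation}\label{eq:alt}
\E_{\nu'}e^{F_k}\le1+\sum_{1\le t\le e^L}\PP_{\nu'}(T_k>t)\le1+\sum_{1\le t\le e^L}\frac{M+L^C}t\le L^{C'}.
\end{equation}

\step{Step 2: Coupling with the Intermediate Distribution.} From now on we work under $\nu$. Couple each stack entry $X_i\sim P_{\theta_a}$ maximally with some $X_i'\sim R$, independently over $i$ and independently of everything else. Then $\PP(X_i\ne X_i'\mid X_i')=\varrho(X_i')$.

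When $X_i\neq X_i'$, the point $X_i$ lies where $P_{\theta_a}$ exceeds $R$, and $X_i'$ lies where $R$ exceeds $P_{\theta_a}$. In that case $\phi(X_i)-\phi(X_i')=\epsilon$. Writing $D_k=\sum_{i\le k}\one\{X_i\ne X_i'\}$, we get
\begin{equation}\label{eq:ZD}
Z_k\triangleq\sum_{i\le k}\phi(X_i)=\epsilon D_k+\sum_{i\le k}\phi(X_i').
\end{equation}
Apply Lemma~\ref{lem:info} to $O_k$, with $Q=P_\omega$ and $F=F_k$. Here $\Sigma=Z_k+\Xi_k$, where $\Xi_k=\sum_{i\le k}\lambda_{\theta^*,\omega}(X_i')$. We have $|\lambda_{\theta^*,\omega}(x)|\le C(1+|x|)/M$ and $R\le e^\epsilon P_{\theta^*}$, so $\E\max_{k\le M}|\Xi_k|\le C$.

The first claim of the lemma and~\eqref{eq:alt} give $\E e^{F_k-Z_k-\Xi_k}\le L^{C'}$. Using $\max_k(x_k)_+\le\log(1+\sum_ke^{x_k})$ and Jensen's inequality, we obtain
\begin{equation}\label{eq:onesided}
\E\max_{0\le k\le M}(F_k-Z_k)_+\le C\log L .
\end{equation}
Put $u_k=\E[Z_k-F_k]=kd-\E F_k$ and $I_k=I(X_{1:k};O_k\mid X'_{1:k})$. The bound~\eqref{eq:onesided} and the second claim of the lemma give, respectively,
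\begin{equation}\label{eq:two}
u_k\ge\E|Z_k-F_k|-C\log L,\qquad u_k\ge I_k-C\log L .
\end{equation}

\step{Step 3: Proof of Part (i).} Take $L=\log T$ and $\tau=\min\{N_a(T),M\}$. This is a stopping time for the stack of $a$, once the other stacks and the policy's randomness are revealed at time zero. Also $F_\tau\ge0$, and $F_\tau=L$ when $N_a(T)\le M$. Wald's identity, \eqref{eq:onesided} and Markov's inequality give
\[
d\,\E N_a(T)\ge\E Z_\tau\ge L\big(1-\E N_a(T)/M\big)-C\log L .
\]
Since $M\geq L^2$, this yields $\E N_a(T)\ge L/d-C\log L$. Multiplying by $\Delta_a$ and summing proves (i), with small $T$ absorbed in $C$.

\step{Step 4: Following the Walk Reveals Information.} Suppose $v>0$. Set
\[
n=\lfloor L/d\rfloor\le M,\qquad g=1+\frac1{n\epsilon}\sum_{k=1}^n\E|Z_k-F_k|,\qquad b=\big\lceil(19e^2g)^2/v\big\rceil .
\]
We claim that, for a universal $c_1>0$,
\begin{equation}\label{eq:rd}
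8b\le n\quad\Longrightarrow\quad I_k\ge\frac n{4b}\ge\frac{c_1vn}{g^2}\quad\text{for all }n/2\le k\le n .
\end{equation}

Let $\hat D_j=(F_j-\sum_{i\le j}\phi(X_i'))/\epsilon$. By~\eqref{eq:ZD}, $\sum_{j=1}^n\E|D_j-\hat D_j|\le ng$. Let $q=\lfloor n/(2b)\rfloor-1\ge n/(4b)$. Averaging over $j_0\in\{1,\dots,b\}$, we find a grid $j_i=j_0+ib\le n/2$, $0\le i\le q$, such that
\[
\sum_{i=0}^q\E|D_{j_i}-\hat D_{j_i}|\le ng/b\le4qg .
\]
For $1\le i\le q$, let $V_i=D_{j_i}-D_{j_{i-1}}$ and let $\hat V_i$ be an integer nearest to $\hat D_{j_i}-\hat D_{j_{i-1}}$. Then $\sum_i\E|V_i-\hat V_i|\le9qg$, and each $\hat V_i$ is a function of $(O_k,X'_{1:k})$.

An integer variable $W$ satisfies $H(W)\le\E|W|/w+\log(1+2w)$ for every $w>0$. This is Gibbs' inequality against the law proportional to $e^{-|j|/w}$. With $w=9g$ it gives
\begin{equation}\label{eq:Hup}
H(V_{1:q}\mid O_k,X'_{1:k})\le\sum_iH(V_i-\hat V_i)\le q\big(1+\log(19g)\big).
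\end{equation}

Given $X'_{1:k}$, the $V_i$ are independent, and each is a sum of $b$ independent Bernoulli variables with parameters $\varrho(X_j')$. We have $|1-\varrho+\varrho e^{\mathrm it}|\le1-\varrho(1-\varrho)(1-\cos t)$, and $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$. Fourier inversion and independence of the $X_j'$ give
\[
\E\max_j\PP(V_i=j\mid X'_{1:k})\le\frac1{2\pi}\int_{-\pi}^\pi\big(1-v(1-\cos t)\big)^b\,dt\le\frac1{\sqrt{bv}} .
\]
By Jensen's inequality, $H(V_{1:q}\mid X'_{1:k})\ge\frac q2\log(bv)\ge q(2+\log(19g))$. Subtracting~\eqref{eq:Hup} gives $I_k\ge I(V_{1:q};O_k\mid X'_{1:k})\ge q$, which proves~\eqref{eq:rd}.

\step{Step 5: Balancing the Two Losses.} Let $\bar u=\frac1n\sum_{k=1}^nu_k$. If $g\ge(vn/\epsilon)^{1/3}$, the first bound in~\eqref{eq:two} gives $\bar u\ge(\epsilon^2vn)^{1/3}-C\log L$. Otherwise $b=O(n^{2/3})$, so $8b\le n$ for large $L$. Then the second bound in~\eqref{eq:two}, together with~\eqref{eq:rd} and $I_k\ge0$, gives $\bar u\ge c_1vn/(2g^2)-C\log L$. In both cases, with $c_0=\min\{1,c_1/2\}$,
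\begin{equation}\label{eq:ubar}
\bar u\ge c_0(\epsilon^2vn)^{1/3}-C\log L .
\end{equation}
By~\eqref{eq:two}, this also holds when $v=0$.

\step{Step 6: Getting Back to the Regret.} We have $\int_0^LN_a(\lfloor e^s\rfloor)\,ds=\sum_{k\ge0}(L-\log T_k)_+\ge\sum_{k=1}^n(L-F_k)$. Hence
\[
\int_0^L\Big(\E N_a(\lfloor e^s\rfloor)-\frac sd\Big)ds\ \ge\ \sum_{k=1}^n(L-kd)+n\bar u-\frac{L^2}{2d}\ \ge\ n\bar u-L .
\]
Insert~\eqref{eq:ubar}, multiply by $\Delta_a$, sum over suboptimal arms, and use $\log\lfloor e^s\rfloor\le s$. This proves (ii).

Finally, suppose $b_\epsilon(\nu)>0$ and $\rem_T\le b_\epsilon(\nu)(\log T)^{1/3}$ for all large $T$. Then the limit inferior in (ii) is at most $\frac34b_\epsilon(\nu)$, a contradiction. This gives the last assertion. \qed

\begin{remark}\label{rem:cons}
If $\pi$ is only consistent, take $\omega=\theta^*+\delta$ with $\delta$ fixed. Then~\eqref{eq:alt} holds with right side $e^{o(L)}$, so $\E\max_k(F_k-Z_k-\Xi_k)_+=o(L)$. Step 3 applies to the walk $Z_k+\Xi_k$, whose drift is $d+O(\delta)$. Letting $\delta\to0$ gives $\liminf_T\reg_T/\log T\ge c_\epsilon(\nu)$.
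\end{remark}

\section{Privacy Analysis: Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
Condition on the margins $r$, which are independent of the data. The transcript of the first $T$ rounds consists of all comparison answers, noisy block sums and pilots. It determines the actions, scores, drifts, thresholds and budgets.

Fix a transcript. Its density is a product of conditional densities, one for each published value. The transcript determines the episode to which round $t$ belongs, and changing $r_t$ changes only the factors of that episode.

In that episode, the comparison factors change by a ratio of at most $\exp(\osc\phi_{a,\ell})$ in total, by the proof of Lemma~\ref{lem:compare}. The pilot has sensitivity $1/n_\ell$, so its factor changes by at most $e^\eta$. For the window tracker, $\osc\phi_{a,\ell}+\eta\le\epsilon$. For the tree tracker, the input also enters at most $h=\ell+1$ block sums, which contribute at most $h\epsilon/(4h^2)=\eta$ to the log-ratio. In that case $\osc\phi_{a,\ell}+2\eta\le\epsilon$.

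So the density changes by a factor of at most $e^\epsilon$. Integrating over the transcripts that produce a given action sequence, and then over the margins, proves the theorem. \qed

\section{Upper Bound on Regret}\label{app:upper}
\subsection{The Trackers: Proof of Lemma~\ref{lem:track}}
In this subsection, constants depend only on $\epsilon$. Steps 1--4 treat the window tracker.

\step{Step 1: The State Stays in the Window.} Let $u$ and $u'$ be the values of $s-\bar s$ just before the comparisons of a step and at the end of that step. We show by induction that $|u'|\le g$. The induction hypothesis gives $|u|\le g+\epsilon$. By~\eqref{eq:update},
\[
u'=\begin{cases}-\log(1+e^{-u-w})&\text{after a lower exit},\\ \log(1+e^{-2w}+e^{u-w})&\text{after an upper exit},\\ -\log\big((e^u+e^{-w})^{-1}+e^{-w}\big)&\text{after a stay.}\end{cases}
\]
Since $w=g-r$, $1\le r\le g/4$ and $g\ge4\epsilon+8$, it follows that
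\begin{equation}\label{eq:inv}
|u'|\le r+\epsilon+\log3\le g/2\ \text{ after an exit},\qquad|u'|\le\min\{w+1,|u|+e^{-w}\}\le g\ \text{ after a stay}.
\end{equation}

\step{Step 2: Reduction to the Code Length.} Condition on the inputs and margins, and let $B_k$ be the value of $B$ after step $k$. The weights $e^{-B_k}$ sum to one over the $3^k$ possible outcome sequences. Step 1 gives $Y_k\le s_k-B_k$, and Lemma~\ref{lem:compare} gives $\Pi_ke^{s_k}\le e^{Z_k}$. Summing over outcome sequences,
\[
\E e^{Y_k}\le\sum\Pi_ke^{s_k}e^{-B_k}\le e^{Z_k}.
\]
In the other direction, $Z_k-Y_k\le\log(1/\Pi_n)+2g+B_n$ for all $k\le n$. Gibbs' inequality gives $\E\log(1/\Pi_n)\le\E B_n$. Hence
\begin{equation}\label{eq:gammaB}
\E\Gamma\le2g+2\E B_n .
\end{equation}

\step{Step 3: One-Step Estimates.} Put $G=g+\epsilon+2\le2g$. For $|u|\le g+\epsilon$, let $D(u)=G-|u|\ge2$ and $V(u)=-\log(1-u^2/G^2)\geq0$. Then
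\[
\log\frac G{2D}\le V\le\log\frac GD,\qquad|V'|\le\frac1D,\qquad V''\le\frac2{D^2}.
\]
Given $u$ and $r$, a lower exit has probability $\sigma(-u-w)\le e^{-u-w}$. If the first answer is $+1$, the offset becomes $u_1=u-\log\sigma(u+w)\ge u$. So an upper exit has probability $\sigma(u+w)\sigma(u_1-w)\le e^{u-w}$. A stay has probability $\sigma(u+w)\sigma(w-u_1)\le\sigma(w-|u|)$.

Write $D=D(u)$ and $V=V(u)$, and note that $|u|-w=r-D+\epsilon+2$. The exit probability is therefore at least $1/2$ if $r\ge D$, and at most $Ce^{-D/2}$ if $r<D/2$. Averaging over $r$,
\begin{equation}\label{eq:exit}
\PP(\text{exit}\mid u)\le\frac C{D^2},\qquad\PP(\text{exit}\mid u)\ge\frac1{2D^2}\quad\text{if }D\le g/4 .
\end{equation}

We bound the increment of $B$ in three cases.
\begin{itemize}
\item A stay costs at most $4q$, and $\E q\le g^{-3}\int_0^{g/4}3x^2x^{-2}dx\le g^{-2}\le4/D^2$.
\item An exit with $r\ge D/2$ has probability at most $4/D^2$. It costs at most $3\log(2G/D)\le3(V+\log4)$.
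\item An exit with $r<D/2$ has probability at most $Ce^{-D/2}$. It costs at most $3\log G\le3(V+\log(2D))$.
\end{itemize}
Together these give
\begin{equation}\label{eq:charge}
\E[B_k-B_{k-1}\mid u]\le C(1+V)/D^2 .
\end{equation}
By~\eqref{eq:inv}, $V(u')\le1$ after an exit, and $V(u')\le V+e^{-3g/4}$ after a stay. Also $V\le\log8$ when $D>g/4$. With~\eqref{eq:exit}, we obtain for every $u$
\begin{equation}\label{eq:kill}
\E[V(u')\mid u]\le V+(C-V/2)/D^2 .
\end{equation}

\step{Step 4: Summing the Potential.} Index the offsets by the step. Then $u'_0=0$ and $u_k=u'_{k-1}+z_k-\gamma$. The increment $z_k-\gamma$ is independent of $u'_{k-1}$, has mean $\beta$, and is at most $\epsilon$ in absolute value. Between $u'_{k-1}$ and $u_k$, the function $D$ varies by a factor of at most $1+\epsilon/2$. Taylor's formula and $|\beta|/D\le\beta^2+1/D^2$ give
\[
\E V(u_k)\le\E V(u'_{k-1})+\beta^2+C\,\E D(u_k)^{-2}.
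\]
Combining this with~\eqref{eq:kill} and summing over $k$, we get, for some constant $C_1$,
\[
0\le\E V(u_n')\le n\beta^2+\sum_{k=1}^n\E\frac{C_1-V(u_k)/2}{D(u_k)^2}.
\]
Moreover,
\[
\frac{C_1-V/2}{D^2}\le\frac C{g^2}-\frac{1+V}{4D^2}.
\]
This is immediate if $V\ge4C_1+1$. Otherwise it holds because $D\ge Ge^{-V}/2\ge cg$. Thus
\[
\sum_{k=1}^n\E\frac{1+V(u_k)}{D(u_k)^2}\le Cn(\beta^2+g^{-2}).
\]
Together with~\eqref{eq:charge} and~\eqref{eq:gammaB}, this proves (a).

\step{Step 5: The Tree Tracker.} Condition on the inputs and the Laplace noise. Along the path whose first $k$ answers are all $+1$, we have $s_k\ge y_k$, so $\Pi_ke^{y_k}\le e^{Z_k}$. Hence $\E e^{Y_k}\le\frac12(e^{Z_k}+e^{kz_-})\le e^{Z_k}$.

Since $\E e^{\mathrm{Lap}(1)/2}=4/3$, Chernoff's bound gives $\PP(|\hat Z_k-Z_k|>16h^3)\le2(4/3)^he^{-2h}\le2\cdot4^{-h}$. So, with probability at least $1-1/n$, all $n$ errors are at most $16h^3$. Before the first answer $-1$, the state is at least the running sum. Given that the errors are small, such an answer therefore occurs with probability at most $ne^{-2h^3}\le1/n$. Outside these two exceptional events, $\Gamma\le34h^3+\log2$. In all cases $\Gamma\le\epsilon n+\log2$. This proves (b). \qed

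\subsection{Stability of the Optimal Score}
\begin{lemma}\label{lem:stable}
Fix $u=(\theta,\omega)$ with $\theta<\omega$. For all $\tilde u$ in a small enough ball around $u$,
\[
J(\phi_{\tilde u};u)\ge d_\epsilon(u)-C\|\tilde u-u\|^2 .
\]
\end{lemma}
\begin{proof}
Put $\delta=\|\tilde u-u\|$, and let $\Theta_0\subset\Theta$ be a compact interval containing both coordinates of every point of the ball. Let $\kappa,\tilde\kappa$ be the clipping levels of $\phi_u,\phi_{\tilde u}$, and set $\phi'=\clip_{\tilde\kappa,\tilde\kappa+\epsilon}(\lambda_u)$. All three functions take values in $[-\epsilon,\epsilon]$, and
\[
|\phi'(x)-\phi_{\tilde u}(x)|\le|\lambda_u(x)-\lambda_{\tilde u}(x)|\le C\delta(1+|x|).
\]
For bounded $\varphi$, the map $\vartheta\mapsto\E_\vartheta\varphi$ has derivative $\cov_\vartheta(\varphi,X)$. Hence $\E_\omega e^{\phi'}=\E_{\tilde\omega}e^{\phi_{\tilde u}}+O(\delta)=\E_\omega e^{\phi_u}+O(\delta)$. The difference $\phi'-\phi_u$ has constant sign, so $\E_\omega|\phi'-\phi_u|\le C\delta$. We deduce that
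\begin{equation}\label{eq:weighted}
\sup_{\vartheta\in\Theta_0}\E_\vartheta\big[(1+|X|)\,|\phi_{\tilde u}-\phi_u|\big]\le C\delta .
\end{equation}
If $\X$ is bounded, this holds because $(1+|x|)\,dP_\vartheta/dP_\omega$ is uniformly bounded. If $\X$ is unbounded, the set $\{|\lambda_u|>\epsilon\}$ has positive $P_\omega$-mass, and $|\phi'-\phi_u|=|\tilde\kappa-\kappa|$ on it. Then $\sup|\phi'-\phi_u|\le|\tilde\kappa-\kappa|\le C\delta$, and~\eqref{eq:weighted} follows again.

The gradient of $J(\phi;\cdot)$ at $(\theta',\omega')$ is $\big(\cov_{\theta'}(\phi,X),\,-\cov_{\omega'}(e^\phi,X)/\E_{\omega'}e^\phi\big)$. By~\eqref{eq:weighted}, the function $J(\phi_u;\cdot)-J(\phi_{\tilde u};\cdot)$ has gradient $O(\delta)$ throughout the ball. It is nonpositive at $\tilde u$ by Lemma~\ref{lem:dual}. So it is at most $C\delta^2$ at $u$.
\end{proof}

\subsection{Regret Analysis for \trap{}: Proof of Theorem~\ref{thm:upper}}
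\step{Step 1: Validity of the Evidence.} Give each pair $(a,\ell)$ an independent \emph{packet}. It contains the $n_\ell$ rewards of that episode, the randomness for either tracker, and a standard Laplace variable $\zeta_{a,\ell}$ that is scaled to give the pilot noise.

For the analysis, configure any episode that never opens by the usual rule with $(\tilde\theta,\tilde\omega)=(\theta_a,\theta^*)$, and run every tracker to the end of its packet. This defines $S_{a,k}$ for all $k$, without changing the actual run.

Let $\G_{a,\ell}$ be generated by the packets of the other arms and the packets $(a,j)$ with $j<\ell$. The algorithm reads no other packet before episode $(a,\ell)$ opens. So the configuration of that episode is $\G_{a,\ell}$-measurable, while its packet is independent of $\G_{a,\ell}$. By Lemma~\ref{lem:track},
\[
\E\big[\exp\big(Y_{a,\ell,j}-j\log\E_{\theta_a}e^{\phi_{a,\ell}}\big)\,\big|\,\G_{a,\ell}\big]\le1\qquad(1\le j\le n_\ell).
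\]
Successive conditioning gives $\E\exp(S_{a,k}(\theta_a))\le1$ for all $a$ and $k$.

\step{Step 2: Optimism and Uniform Consistency.} Let $\eta_\ell\ge cn_\ell^{-2/3}$ be the smaller of the two possible pilot budgets. The error of $\tilde m_{a,\ell}$ is at most
\[
W_{a,\ell}\triangleq\Big|\frac1{n_\ell}\sum_{x\text{ in the packet}}\sigma(x)-m(\theta_a)\Big|+\frac{|\zeta_{a,\ell}|}{\eta_\ell n_\ell}.
\]
Hoeffding's inequality and the Laplace tail give, with constants depending only on $\epsilon$,
\begin{equation}\label{eq:pilot}
\PP(W_{a,\ell}>xn_\ell^{-1/3})\le Ce^{-cx}\qquad(x\ge0).
\end{equation}
Fix an optimal arm $a^*$. Call a round $t\ge3$ \emph{bad} if one of the following holds:
\begin{itemize}
\item $S_{a^*,k}(\theta^*)>f(t)+2\log k$ for some $k\ge1$;
\item $W_{a,\ell}>n_\ell^{-1/3}\log^2t$ for some $a$ and some $\ell$ with $n_\ell\le t$.
\end{itemize}
Let $t_0$ be the supremum of $K$ and all bad rounds. The first event decreases with $t$, and has probability at most $2e^{-f(t)}$ by Step 1 and Markov's inequality. For the second we sum~\eqref{eq:pilot} over arms, episodes and rounds. With $C$ depending only on $K$ and $\epsilon$, this gives
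\begin{equation}\label{eq:t0}
\PP(t_0\ge t)\le\frac C{t\log^2t}\quad(t\ge2),\qquad\E t_0\le C .
\end{equation}

For $t>t_0$, we have $U_{a^*}(t)\ge\theta^*$. If a suboptimal arm $a$ is pulled in such a round, then $U_a(t)\ge\theta^*$. By monotonicity and continuity, $\omega=\theta^*$ then satisfies~\eqref{eq:fine} and~\eqref{eq:coarse} for arm $a$. The latter gives $m(\theta^*)-m(\theta_a)\le2n_\ell^{-1/3}\log^2t$, where $N_a(t)\le4n_\ell$. Considering the last pull of $a$ up to any given round, we obtain
\begin{equation}\label{eq:crude}
N_a(t)\le t_0+\frac{32\log^6t}{(m(\theta^*)-m(\theta_a))^3}\qquad\text{for all }t .
\end{equation}
On a compact parameter interval, the gaps are bounded and $m(\theta^*)-m(\theta_a)\ge c\Delta_a$ uniformly. So~\eqref{eq:t0} and~\eqref{eq:crude} prove uniform consistency.

\step{Step 3: From Pulls to Episode Losses.} Fix a suboptimal arm $a$. Let $\tau$ be the minimum of $T$ and the first $k$ with $S_{a,k}(\theta^*)>f(T)+2\log k$. By Step 2 and~\eqref{eq:fine},
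\begin{equation}\label{eq:Ntau}
N_a(T)\le t_0+\tau .
\end{equation}
Let $\Gamma_\ell$ be the quantity $\Gamma$ of Lemma~\ref{lem:track} for episode $(a,\ell)$. Put $J_\ell=J(\phi_{a,\ell};\theta_a,\theta^*)$ and
\[
\Lambda_\ell=n_\ell(d_a-J_\ell)+\E[\Gamma_\ell\mid\G_{a,\ell}] .
\]
We have $-\epsilon\le J_\ell\le d_a$, so Lemma~\ref{lem:track} gives $0\le\Lambda_\ell\le Cn_\ell$.

If the $k$-th reward $X_k$ of arm $a$ lies in episode $\ell$, let $\chi_k=\phi_{a,\ell}(X_k)-\log\E_{\theta^*}e^{\phi_{a,\ell}}$. Then $|\chi_k|\le\epsilon$. Since $S_{a,\tau-1}(\theta^*)\le f(T)+2\log\tau$, with $S_{a,0}=0$,
\[
\sum_{k\le\tau}\chi_k\le\epsilon+f(T)+2\log\tau+\sum_\ell\one\{\tau\ge n_\ell\}\Gamma_\ell .
\]
Consider the filtration that starts with the other arms' packets and reveals the rewards and randomness of arm $a$ pull by pull. In it, $\tau$ is a bounded stopping time and $\chi_k$ has conditional mean $J_\ell$. Moreover $\{\tau\ge n_\ell\}\in\G_{a,\ell}$. Optional stopping and Jensen's inequality give
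\begin{equation}\label{eq:wald}
d_a\E\tau\le f(T)+\epsilon+2\log\E\tau+\sum_\ell\E\big[\Lambda_\ell\one\{\tau\ge n_\ell\}\big].
\end{equation}

\step{Step 4: Bounding the Episode Losses.} Let $\delta>0$ be a small constant and let $\ell$ exceed a large constant, both depending on $\nu$ and $\epsilon$. Define
\[
W'_\ell=\sum_{b=1}^K\sum_{j\ge2\ell}W_{b,j},\qquad A_\ell=\{t_0\le n_\ell/2\}\cap\{W_{a,\ell-1}+W'_\ell\le\delta\}.
\]
By~\eqref{eq:pilot}, $\|W_{a,\ell-1}\|_6\le Cn_\ell^{-1/3}$ and $\|W'_\ell\|_6\le Cn_\ell^{-2/3}$. Markov's inequality and~\eqref{eq:t0} give
\begin{equation}\label{eq:Al}
\PP(A_\ell^c)\le\frac C{n_\ell\ell^2}.
\end{equation}

Suppose $A_\ell$ holds and episode $(a,\ell)$ opens in round $t$. Then $N_a(t)=n_\ell$, so~\eqref{eq:crude} gives $n_\ell\le C\log^6t$. Applying~\eqref{eq:crude} again, every suboptimal arm has at most $C\log^6t$ pulls. The most pulled arm has at least $(t-1)/K$ pulls, and $t\ge\exp(cn_\ell^{1/6})$. For large $\ell$, that arm is therefore optimal and has completed episode $2\ell$.

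Since $m'>0$ and $\delta$ is small, $(\tilde\theta,\tilde\omega)$ exists and lies in the ball of Lemma~\ref{lem:stable} around $(\theta_a,\theta^*)$. Its distance $\mathrm{err}_\ell$ from that point satisfies
\begin{equation}\label{eq:err}
\mathrm{err}_\ell\le C\big(|\tilde m_{a,\ell-1}-m(\theta_a)|+W'_\ell\big)\le C(W_{a,\ell-1}+W'_\ell).
\end{equation}
If the episode never opens, then $\mathrm{err}_\ell=0$ by our convention.

For the window tracker, rescaling moves the score by at most $\epsilon n_\ell^{-2/3}$ in supremum norm, and so changes $J$ by at most twice that. The drift has bias $|\beta|\le C\,\mathrm{err}_\ell$. Lemmas~\ref{lem:track} and~\ref{lem:stable} now show that, on $A_\ell$,
\begin{equation}\label{eq:Lambda}
\Lambda_\ell\le Cn_\ell\,\mathrm{err}_\ell^2+\begin{cases}Cn_\ell^{1/3}&\text{for the window tracker},\\C\ell^3&\text{for the tree tracker}.\end{cases}
\end{equation}
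Let $A'_\ell=A_\ell\cap A_{\ell-1}$. Whichever tracker is used, \eqref{eq:err} and~\eqref{eq:Lambda} give
\begin{equation}\label{eq:high}
\|\Lambda_\ell\one_{A'_\ell}\|_2\le Cn_\ell^{1/3}.
\end{equation}

In the low-privacy regime, $(\theta^*-\theta_a)\diam\X<\epsilon$. For small $\delta$ and large $\ell$, episodes $\ell-1$ and $\ell$ then both use the tree tracker on $A'_\ell$. On this event, the noise in $\tilde m_{a,\ell-1}$ is $4\ell\zeta_{a,\ell-1}/(\epsilon n_{\ell-1})$. The sampling error has $L^4$ norm $O(n_\ell^{-1/2})$. So the first bound in~\eqref{eq:err} gives $\|\mathrm{err}_\ell\one_{A'_\ell}\|_4\le Cn_\ell^{-1/2}$, and therefore
\begin{equation}\label{eq:low}
\|\Lambda_\ell\one_{A'_\ell}\|_2\le C\ell^3 .
\end{equation}

\step{Step 5: The Regret Bound.} Put $x=\E\tau\in[1,T]$. By~\eqref{eq:Al} and $\Lambda_\ell\le Cn_\ell$, the finitely many small $\ell$ and the complements of the events $A'_\ell$ contribute at most $C$ to the sum in~\eqref{eq:wald}. For the other terms, the Cauchy--Schwarz and Markov inequalities give
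\[
\E\big[\Lambda_\ell\one_{A'_\ell}\one\{\tau\ge n_\ell\}\big]\le\|\Lambda_\ell\one_{A'_\ell}\|_2\,\min\big\{1,\sqrt{x/n_\ell}\big\}.
\]
Sum over $\ell$, splitting at $n_\ell=x$. The result is at most $Cx^{1/3}$ under~\eqref{eq:high}, and at most $C\log^4(2x)$ under~\eqref{eq:low}.

Thus~\eqref{eq:wald} gives $d_ax\le f(T)+Cx^{1/3}$, which implies $x\le C\log T$. Substituting this back,
\[
\E\tau\le\frac{\log T}{d_a}+C(\log T)^{1/3},
\]
with $C(\log\log T)^4$ as the last term in the low-privacy regime. Finally, apply~\eqref{eq:Ntau} and~\eqref{eq:t0}, multiply by $\Delta_a$, and sum over the suboptimal arms. \qed

\end{document}
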